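# Error Amplification in Action Dependency Graphs for Coordinated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning (MARL), a sparse action dependency graph (ADG) can make every locally optimal policy globally optimal. This guarantee, due to Ding, Tang and Jing, requires the value function to decompose exactly over a coordination graph (CG). We study how much of it survives a decomposition error $\varepsilon$. We prove that every ADG multiplies the error by at least its number of maximal cliques. This number is the exact factor for the ADGs of Ding et al., where it is at most the number $n$ of agents. Adding dependencies preserves the exact guarantee but can destroy the approximate one. The factor is exponential for some ADGs of in-degree two, and with high probability when dependencies are added at random. Its largest value over all enlargements of their ADGs lies between $2^{n-7}/n^6$ and $2^n$. A loss of $2^{n-O(\log n)}\varepsilon$ occurs even when policy iteration starts from independent policies. The reciprocal of the factor is also the sharp discount threshold below which it suffices to assume a CG for the optimal value function alone.

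## 1 Introduction

Independent policies can trap a cooperative team at a poor Nash equilibrium. Auto-regressive policies avoid this by letting each agent observe all earlier actions [4, 5, 6], but they scale badly. Ding, Tang and Jing [1] found a middle course. If the state-action value is a sum of terms along the edges of a CG [8], a sparse ADG computed from that graph already makes local optimality imply global optimality.

An exact CG is rarely available. The traffic and StarCraft II experiments of [1] use CGs that are postulated, and a learned critic has errors of its own. A designer who distrusts the CG might hedge by giving the agents a few more dependencies. This raises two questions. How much does a locally optimal policy lose when the CG is slightly wrong? Do extra dependencies reduce that loss?

We answer both through the *amplification factor* $\kappa$, the worst ratio of loss to decomposition error. Our contributions are the following.

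(i). We prove that $\kappa$ is at least the number of maximal cliques of the ADG, for every ADG. We prove equality for two classes, one of which contains all the ADGs of [1]. This gives the best possible approximate form of their optimality theorem.

(ii). We show that extra dependencies can raise $\kappa$ from at most $n$ to $2^{n-O(\log n)}$, and never beyond $2^n$. Independent policies have $\kappa=n$ on nearly additive games, so observing other agents can be exponentially worse than observing nobody.

(iii). We show that the policy iteration of [1] can incur this loss from an initial policy that uses no dependencies. We also prove that its CG assumption can be moved to $Q^*$ in the optimality theorem when $\gamma<1/\kappa$, and cannot when $\gamma>1/\kappa$.

## 2 Related Work

**Action-dependent policy.** Fully dense ADGs are analyzed in [4, 5, 6]. Exact optimality for sparse ADGs is proved in [1] and in the subsequent conference paper [2], and a linear-quadratic counterpart is studied in [7]. The closest approximate result we know is that of Chen et al. [3]. They partition the agents into fully correlated subteams and prove near-optimality of regularized policy gradient under a decomposability condition. A disjoint union of cliques is a special case of our Theorem 4.2, with $\kappa$ equal to the number of subteams. Our results cover overlapping cliques and give lower bounds for arbitrary ADGs. Our descriptions of [2, 3] follow their abstracts, and numbered citations refer to [1].

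**Coordination graph.** Our upper bounds start from variable elimination [8, 9], and Lemma B.1 is a standard consequence of it. Graphical conditions under which single policy updates reach an exact optimum go back to the soluble influence diagrams of Lauritzen and Nilsson [10]. We study the stability of such guarantees.

**Repeated games.** Sustaining an action by the threat of a worse continuation is classical [11], and Conlon [12] showed that very small incentives can be leveraged in this way. Lagunoff and Matsui [13] contrast simultaneous and asynchronous moves in pure coordination games. The example of Section 4.1 adapts these ideas. The rate $2^n$ uses an additional mechanism: an agent in an ADG can misjudge actions that it does not observe.

## 3 Preliminary

We consider a finite cooperative Markov game $\langle\mathcal N,\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $\mathcal N=\{1,\dots,n\}$ and $\mathcal A=\prod_i\mathcal A_i$. The value functions $V^\pi,Q^\pi,V^*,Q^*$ and the Bellman optimality operator $T$ are the usual ones. A *one-step game* is a single function $Q:\mathcal A\to\mathbb R$.

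### 3.1 Coordination Graph

An undirected graph $G_c$ on $\mathcal N$ is a CG of $\hat Q$ if
$$\hat Q(s,a)=\sum_i Q_i(s,a_i)+\sum_{(i,j)\in G_c}Q_{ij}(s,a_i,a_j).$$

**Definition 3.1 (Approximate CG).** The graph $G_c$ is an *$\varepsilon$-CG* of $Q$ if it is a CG of some $\hat Q$ with $\hat Q-\varepsilon\le Q\le\hat Q$.

Equivalently, $Q$ is within $\varepsilon/2$ in sup norm of a function with CG $G_c$.

### 3.2 Action Dependency Graph

An ADG $G_d$ is a directed graph on $\mathcal N$ whose edges point from smaller to larger indices. Agent $i$ has parent set $N_d(i)$ and a possibly stochastic policy $\pi_i(a_i\mid s,a_{N_d(i)})$. We call a value $x$ of $a_{N_d(i)}$ a *context* of $i$.

Let $y$ assign actions to some of the agents. We write $\mathbb E_\pi[f\,\|\,y]$ for the mean of $f(a)$ when those agents are *held* at $y$ and all others follow $\pi$. A policy is *locally optimal* for a one-step game $Q$ if
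$$\mathbb E_\pi[Q\,\|\,x]\ \ge\ \mathbb E_\pi[Q\,\|\,x,a_i=b]\qquad\text{for every agent }i,\text{ context }x\text{ of }i,\text{ and }b\in\mathcal A_i. \tag{1}$$
In a Markov game, $\pi$ is *$G_d$-locally optimal* if (1) holds for $Q^\pi(s,\cdot)$ at every state. This is Definition 4.1 of [1].

Let $N_c(i^{[+]})$ be the set of agents before $i$ that have a $G_c$-neighbor in $\{i,\dots,n\}$. Theorem 4.3 of [1] states that a $G_d$-locally optimal $\pi$ is globally optimal if $G_c$ is a CG of $Q^\pi$ and
$$N_d(i)=N_c(i^{[+]})\qquad\text{for all }i. \tag{2}$$

Adjacency and cliques in $G_d$ ignore edge directions, and $\mu(G_d)$ denotes the number of maximal cliques. An ADG is *dense* if all pairs of agents are adjacent.

**Definition 3.2.** An ADG is *moral* if every parent set is a clique, and *transitive* if every ancestor of an agent is a parent of it. It is *admissible* for $G_c$ if it has a moral spanning subgraph containing all edges of $G_c$.

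An ADG satisfying (2) is moral and admissible (Appendix C). Adding edges preserves admissibility. Every ADG is admissible for the empty CG.

## 4 ADG with Approximate Optimality Guarantee

**Definition 4.1 (Amplification Factor).** We set
$$\kappa(G_c,G_d)=\sup\ \frac{\max_a\hat Q(a)-\mathbb E_\pi[Q]}{\varepsilon}.$$
The supremum is over finite action sets, $\varepsilon>0$, one-step games $Q,\hat Q$ related as in Definition 3.1, and policies $\pi$ on $G_d$ that are locally optimal for $Q$.

The *loss* $\max Q-\mathbb E_\pi[Q]$ is therefore at most $\kappa\varepsilon$, and it differs from the numerator by at most $\varepsilon$. In the examples behind Theorems 4.2, 4.4 and 4.5 the two are equal, unless the ADG is dense. Whenever $\kappa$ is finite, letting $\varepsilon\to0$ recovers exact optimality.

### 4.1 Coordination Polymatrix Game

Arrange $n=2h$ agents with actions $\{0,1\}$ into pairs $B_1,\dots,B_h$. The team pays $2^{h-t}$ for each member of $B_t$ that plays 1. It pays one more unit if the members of $B_h$ disagree. This last term is the only interaction, so the empty graph is a $1$-CG. The optimal cost is 0, and every Nash equilibrium of independent policies costs at most 2.

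Now let each pair observe the preceding pair. Suppose that $B_1$ plays $(1,1)$ and every later agent plays the exclusive-or of the two actions it sees. A member of $B_t$ that deviates saves at most $2^{h-t}$. Its pair then disagrees, so the next pair pays $2\cdot2^{h-t-1}$, or the unit penalty applies if $t=h$. The policy is therefore locally optimal.

Its cost is $2^{n/2}$, more than half the cost of the worst joint action. The growth occurs because one threat disciplines two agents who cannot see each other.

### 4.2 Optimality Guarantee

**Theorem 4.2 (Amplification and Cliques, proof in Appendices B and C).** For all $G_c$ and $G_d$,
$$\kappa(G_c,G_d)\ge\mu(G_d).$$
If $G_d$ is admissible for $G_c$ and is either moral or transitive, then $\kappa(G_c,G_d)=\mu(G_d)$. In the moral case a deterministic policy attains this value.

**Corollary 4.3 (proof in Appendix C).** Let $\lambda(j)$ be the largest index among $j$ and its $G_c$-neighbors. Under condition (2),
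$$\kappa(G_c,G_d)=\big|\{\lambda(j):j\in\mathcal N\}\big|\le n.$$

With the natural orderings, this gives $n$ for the empty CG, $n-1$ for a line and $n-2$ for a ring. For the $3\times3$ traffic grid of [1] it gives $6$.

The transitive case covers agents that act in batches, each batch observing all earlier ones. For the empty CG, $\kappa$ is then exactly the product of the batch sizes. Deleting a suitable perfect matching from the dense ADG thus takes $\kappa$ from $1$ to $2^{n/2}$.

### 4.3 The Cost of Redundant Dependencies

A *ladder* in $G_d$ is a sequence of disjoint independent sets $B_1,\dots,B_h$, each of size at least two, such that every member of $B_t$ is a parent of every member of $B_{t+1}$. The other edges of $G_d$ are unrestricted.

**Theorem 4.4 (Exponential Amplification, proof in Appendix D).** If $G_d$ contains a ladder, then $\kappa(G_c,G_d)\ge\prod_t|B_t|$ for every $G_c$, already with binary actions and a deterministic policy. In particular:

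1. The empty CG has an admissible ADG of in-degree at most 2 with $\kappa\ge2^{\lfloor n/2\rfloor}$.
2. For the line CG, the ADG (2) has a supergraph of in-degree at most 3 with $\kappa\ge2^{\lfloor n/3\rfloor}$.
3. Take any ADG of in-degree at most $k$, and add each missing forward edge independently with probability $p\in(0,1)$. Put $\nu=(1-p)p^4\lfloor n/(k+2)\rfloor$. Then $\kappa\ge2^{\nu/2}$ with probability at least $1-e^{-\nu/8}$.

In-degree 2 is the smallest possible in item 1, since ADGs of in-degree at most 1 are moral.

A graph on $n$ vertices has at most $3^{n/3}$ maximal cliques [14], so admissible transitive ADGs satisfy $\kappa\le3^{n/3}$. General ADGs can be worse, and the next theorem determines their growth rate.

**Theorem 4.5 (Extremal Amplification, proof in Appendices B and D).** If $G_d$ is admissible for $G_c$ and its longest directed path has $h$ vertices, then
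$$\kappa(G_c,G_d)\le(1+n/h)^h\le2^n.$$
For every $n\ge2$, the empty CG has an admissible ADG with $\kappa\ge2^{n-7}/n^6$. This is witnessed by a deterministic policy with at most $2n$ actions per agent.

**Remark 4.6.** In these examples $Q=\hat Q$ at the joint action played. They can therefore also be read as games $\hat Q$ with an exact CG, in which the policy is optimized against a slightly inaccurate critic $Q$.

### 4.4 Finding Robust ADGs

Extra dependencies do help when they merge cliques and keep the ADG moral.

**Corollary 4.7 (proof in Appendix C).** Every ADG of in-degree at most $k$ has $\kappa\ge n/(k+1)$. If the ADG (2) has in-degree $w\le k$, then some admissible ADG of in-degree at most $k$ has $\kappa\le\lceil n/(k-w+1)\rceil$.

For $\max(1,2w)\le k<n$, the best achievable factor is thus $\Theta(n/k)$.

## 5 Policy Iteration and Markov Games

Algorithm 1 of [1] works with deterministic policies. Each sweep visits agents $1,\dots,n$ in order. In every context, it replaces the agent's action by a maximizer of the right side of (1) under the current policies. Assumption 5.1 of [1] asks that these maximizers be unique.

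The bad policies above contain threats, so one might hope to avoid them by starting from policies that ignore their contexts. However, the algorithm can learn the threats.

**Theorem 5.1 (Amplification under Policy Iteration, proof in Appendix E).** For all large $n$, there is a one-step game with a tree $G_c$ as an $\varepsilon$-CG, and a supergraph $G_d$ of the ADG (2), with the following properties.

1. Every locally optimal policy on the ADG (2) has loss at most $(n-1)\varepsilon$.
2. On $G_d$, started from a suitable policy in which every agent plays a fixed action, Algorithm 1 has a unique maximizer at every update. It converges to a policy with loss at least $2^{n-O(\log n)}\varepsilon$.

In a Markov game the error also feeds back through the value function. Remark 5.3 of [1] weakens the CG assumption from all policies to the policy at which the algorithm stops. Since that policy is not known in advance, an assumption on $Q^*$ alone would be preferable.

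**Theorem 5.2 (Critical Discount Factor, proof in Appendix F).** Let $G_d$ be admissible for $G_c$, and write $\kappa=\kappa(G_c,G_d)$.

1. If $\pi$ is $G_d$-locally optimal and $G_c$ is an $\varepsilon$-CG of $Q^\pi$, then $\|V^*-V^\pi\|_\infty\le\kappa\varepsilon/(1-\gamma)$.
2. If $\pi$ is $G_d$-locally optimal, $G_c$ is an $\varepsilon$-CG of $Q^*$, and $\gamma\kappa<1$, then $\|V^*-V^\pi\|_\infty\le\kappa\varepsilon/(1-\gamma\kappa)$.
3. If $\gamma\kappa>1$, there is a two-state game in which $G_c$ is an exact CG of both $r$ and $Q^*$, yet some $G_d$-locally optimal policy is suboptimal.

By Corollary 4.7, a guarantee based on $Q^*$ alone needs in-degree at least $\gamma n-1$. For $\gamma>1/2$ it needs the dense ADG, since every other graph has at least two maximal cliques.

## 6 Conclusion

Admissible ADGs all give the same exact guarantee, but their sensitivity to error ranges from $1$ to $2^{n-O(\log n)}$. The ADGs of [1] are well behaved because they are moral, and enlargements should preserve this property. Our bounds are worst-case over games and do not address random initialization. A formula for $\kappa$ on general ADGs remains open, as does the polynomial factor in Theorem 4.5.

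## A Notations in Appendix

- $N_d[i]=N_d(i)\cup\{i\}$, and $[i]=\{1,\dots,i\}$.
- $D_i$ is the set of descendants of $i$ in $G_d$, excluding $i$.
- $\mathbb E[\,\cdot\,\|\,x,b]$ abbreviates $\mathbb E_\pi[\,\cdot\,\|\,x,a_i=b]$ when $x$ is a context of $i$.

We work with costs. Put $L=(\max\hat Q-\hat Q)/\varepsilon$, $e=(\hat Q-Q)/\varepsilon$ and $C=L+e$. Then $\kappa$ is the supremum of $\mathbb E_\pi[C]$ subject to three conditions:

- $L$ has CG $G_c$, and $\min L=0$;
- $0\le e\le1$;
- $\mathbb E[C\,\|\,x]\le\mathbb E[C\,\|\,x,b]$ for all $i,x,b$.

If $L$ is a sum of single-agent terms, every graph is a CG of $L$.

## B Proof of the Upper Bounds

Throughout this appendix, $G_d$ is admissible and $L,e,\pi$ satisfy the three conditions above.

**Lemma B.1.** There are functions $\ell_i\ge0$ with $L(a)=\sum_i\ell_i(a_{N_d[i]})$. For each context $x$ of $i$, some action $g_i(x)$ has $\ell_i(x,g_i(x))=0$.

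*Proof.* Let $H$ be a moral spanning subgraph of $G_d$ containing the edges of $G_c$. Set $F_n=L$ and $F_{i-1}=\min_{a_i}F_i$, so that $F_0=0$.

We show by downward induction that $F_i$ is a sum of terms, each depending on a clique of $H$ inside $[i]$. This holds for $i=n$. Let $f_i$ be the sum of the terms of $F_i$ whose clique contains $i$. It depends only on $i$ and its $H$-parents. Passing to $F_{i-1}$ replaces $f_i$ by $\min_{a_i}f_i$, which depends on the $H$-parents of $i$, and these form a clique.

The functions $\ell_i=F_i-F_{i-1}=f_i-\min_{a_i}f_i$ have the required properties. ∎

**Lemma B.2.** For every agent $i$ and context $x$,
$$\mathbb E\Big[e+\ell_i+\sum_{j\in D_i}\ell_j\,\Big\|\,x\Big]\le\mathbb E\Big[e+\sum_{j\in D_i}\ell_j\,\Big\|\,x,g_i(x)\Big]. \tag{3}$$

*Proof.* Apply local optimality with $b=g_i(x)$. If $j\notin D_i\cup\{i\}$, then $N_d[j]$ is disjoint from $D_i\cup\{i\}$. Holding $i$ then leaves the law of $\ell_j$ unchanged, so these terms cancel. ∎

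**Proof of the upper bound in Theorem 4.5.** Let $\beta_i=\max_x\mathbb E[\ell_i\,\|\,x]$, where $x$ ranges over the contexts of $i$. Whenever $j$ is not held, the mean of $\ell_j$ is at most $\beta_j$. Hence (3) gives
$$\beta_i\le1+\sum_{j\in D_i}\beta_j.$$

Call a set of agents a *chain* if it is totally ordered by reachability. By downward induction, $\beta_i$ is at most the number of chains with first element $i$. So $\mathbb E_\pi[C]\le1+\sum_i\beta_i$ is at most the number of chains, including the empty one.

Group the agents by the length of the longest path ending at them. This gives $h$ classes, of sizes $n_1,\dots,n_h$, and a chain meets each class at most once. The number of chains is thus at most $\prod_t(1+n_t)\le(1+n/h)^h\le2^n$. ∎

**Proof of $\kappa\le\mu$ for moral ADGs.** We first show that every parent of an agent $j\in D_i$ lies in $D_i\cup N_d[i]$, by induction on $j$. The agent $j$ has a parent $q\in D_i\cup\{i\}$, and any other parent $p$ is adjacent to $q$. If $p$ is a child of $q$, then $p\in D_i$. If $p$ is a parent of $q$, then either $q=i$ or the induction hypothesis applies to $q$.

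Fix $a^*$ with $L(a^*)=0$. For $S\subseteq\mathcal N$, write $L(S)=\mathbb E[L\,\|\,a^*_S]$ and $e(S)=\mathbb E[e\,\|\,a^*_S]$.

Let $N_d(i)\subseteq S\subseteq[i-1]$. In $L(S)-L(S\cup\{i\})$, the terms $\ell_j$ with $j\notin D_i\cup\{i\}$ cancel. By the first paragraph, the remaining terms involve only agents in $D_i\cup N_d[i]$, and the joint law of these agents' actions does not depend on the choice of $S$. Comparing $S=[i-1]$ with $S=N_d(i)$ and using local optimality gives
$$L([i-1])-L([i])=L(N_d(i))-L(N_d[i])\le e(N_d[i])-e(N_d(i)).$$
Sum over $i$. Since $L([n])=0$ and $N_d(1)=\emptyset$,
$$\mathbb E_\pi[C]=L(\emptyset)+e(\emptyset)\le\sum_{i=1}^ne(N_d[i])-\sum_{j=2}^ne(N_d(j)). \tag{4}$$

The sets $N_d[i]$ are distinct cliques. Suppose $N_d[i]$ is not maximal, and let $j$ be the least agent outside it that is adjacent to all its members. Then $j>i$, because every earlier neighbor of $i$ belongs to $N_d(i)$. Hence $N_d[i]\subseteq N_d(j)$. By morality, any further parent of $j$ would be adjacent to all of $N_d[i]$, contradicting the choice of $j$. So $N_d(j)=N_d[i]$.

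Thus each non-maximal $N_d[i]$ cancels against its own term in the second sum of (4). At most $\mu$ terms of the first sum remain, and each is at most 1. ∎

**Proof of $\kappa\le\mu$ for transitive ADGs.** Consider sequences $c=(i_1,\dots,i_r)$ in which $i_1$ is minimal in $\mathcal N$ and each $i_{t+1}$ is minimal in $D_{i_t}$, with respect to reachability. Let $U_c=D_{i_r}$, and let $U_\emptyset=\mathcal N$. Obtain $\pi^c$ from $\pi$ by letting each $i\in c$ play $g_i$. Define
$$\Phi(c)=\mathbb E_{\pi^c}\Big[e+\sum_{k\in U_c}\ell_k\Big].$$

Let $j$ be minimal in $U_c$. By transitivity, $N_d(j)$ contains $c$ and is closed under taking parents. We can therefore sample $\pi^c$ by first drawing $x=a_{N_d(j)}$ and then running $\pi$ with $x$ held. We can sample $\pi^{(c,j)}$ in the same way, with $j$ also held at $g_j(x)$. Averaging (3) over $x$ gives
$$\mathbb E_{\pi^c}\Big[e+\ell_j+\sum_{k\in D_j}\ell_k\Big]\le\Phi(c,j).$$

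If $U_c\ne\emptyset$, the sets $\{j\}\cup D_j$ with $j$ minimal in $U_c$ cover $U_c$. All terms are nonnegative, so $\Phi(c)\le\sum_j\Phi(c,j)$. If $U_c=\emptyset$, then $\Phi(c)\le1$ and $c$ is a maximal chain. In a transitive ADG the maximal chains are the maximal cliques. Hence $\mathbb E_\pi[C]=\Phi(\emptyset)\le\mu$. ∎

## C Proof of the Clique Lower Bound

Let $G_d$ be arbitrary. We give each maximal clique a unit debt, which is passed along its members until one of them pays.

An action $a_i$ is a set of maximal cliques containing $i$, namely those for which $i$ *pays*. Let $L(a)=\sum_i|a_i|$. Let $u_i(a)$ be the set of maximal cliques containing $i$ for which no earlier member pays. The earlier members are parents of $i$, so $u=(u_i)$ is a deterministic policy on $G_d$.

Let $R(a)=\{i:u_i(a)\not\subseteq a_i\}$ be the set of *defaulters*. Call $a$ *regular* if $R(a)$ is a clique, possibly empty. Call a context regular if it is the restriction of a regular joint action.

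If nobody pays for a maximal clique $K$, then $K\subseteq R(a)$. For regular $a$ this forces $K=R(a)$, so at most one maximal clique is unpaid. Set $e(a)=1$ if $a$ is regular and has an unpaid maximal clique, and set $e(a)=0$ otherwise. For regular $a$,
$$C(a)=\sum_{K}\max\{1,\text{ number of agents paying for }K\}. \tag{5}$$

**Lemma C.1.** Let $x$ be a regular context of $i$, and let $b\in\mathcal A_i$. The joint action $a$ generated by $u$ with $(x,b)$ held is regular. Its cost is minimized by $b=u_i(x)$.

*Proof.* Write $x=a'_{N_d(i)}$ with $a'$ regular. Agents that are not held never default. Suppose $p\in N_d(i)$ defaults on $K$ in $a$. Then no member of $K$ up to and including $p$ pays for $K$, so all these members default and must be held. They precede $i$, so they act as in $a'$. Hence $p\in R(a')$. It follows that
$$R(a)\subseteq\big(R(a')\cap N_d(i)\big)\cup\{i\},$$
and the right side is a clique.

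Now consider the terms of (5). If $i\notin K$, the payments for $K$ do not depend on $b$. If $K\in u_i(x)$, the term of $K$ equals 1 for every $b$. For any other $K\ni i$, an earlier member has paid, and the term is minimized by $K\notin b$. ∎

**Proof of $\kappa\ge\mu$.** Let $\pi$ be any policy that agrees with $u$ on regular contexts. All contexts occurring in the joint actions of Lemma C.1 are regular, so $\pi$ generates the same joint actions as $u$. Hence $\pi$ is locally optimal at every regular context.

To fill in the other contexts, form a finite game with one player for each pair $(i,x)$ with $x$ irregular. This player chooses the table entry $\pi_i(x)\in\mathcal A_i$. Its cost is $C$ at the joint action generated with $x$ held. By Nash's theorem [15], this game has a mixed equilibrium, which defines a stochastic policy $\pi$.

A run consults at most one table entry of each agent. So the expected cost of player $(i,x)$ is $\mathbb E[C\,\|\,x]$, and its deviation to $b$ costs $\mathbb E[C\,\|\,x,b]$. Thus $\pi$ is locally optimal at the irregular contexts too.

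With nobody held, $u$ produces no defaulters and pays for each maximal clique once. The policy $\pi$ does the same, so $\mathbb E_\pi[C]=\mu$. If $G_d$ is not dense, the joint action in which nobody pays is irregular and has cost 0.

Finally, if $G_d$ is moral, running $u$ with any context of $i$ held gives $R\subseteq N_d(i)$, which is a clique. All contexts are then regular, and $\pi=u$ is deterministic. Together with Appendix B, this proves Theorem 4.2. ∎

**Proof of Corollary 4.3.** Under (2), $j$ is a parent of $i$ exactly when $j<i\le\lambda(j)$. So $G_d$ contains every edge of $G_c$. If $j<k$ are parents of $i$, then $j<k<i\le\lambda(j)$, so $j$ is a parent of $k$. Thus $G_d$ is moral and admissible.

Every maximal clique equals $N_d[i]$ for its last member $i$. The clique $N_d[i]$ can only be extended by a later agent. This is possible exactly when all its members $j$ have $\lambda(j)>i$. So $N_d[i]$ is maximal exactly when $i$ is a value of $\lambda$. Apply Theorem 4.2. ∎

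**Proof of Corollary 4.7.** The maximal cliques cover $\mathcal N$ and have size at most $k+1$, which gives the lower bound.

For the upper bound, split $\mathcal N$ into consecutive blocks of size $k-w+1$, the last possibly smaller. Let $\bar\lambda(j)$ be the last agent in the block of $\lambda(j)$. Make $j$ a parent of $i$ when $j<i\le\bar\lambda(j)$. By the preceding argument, this ADG is moral and admissible, with at most one maximal clique per block.

If $f$ is the first agent in the block of $i$, every parent of $i$ lies in that block or in $N_c(f^{[+]})$. The in-degree is therefore at most $(k-w)+w=k$. ∎

## D Proof of Exponential Amplification

**Proof of Theorem 4.4.** Use actions $\{0,1\}$, and put
$$w_t=\prod_{v>t}|B_v|,\qquad L(a)=\sum_tw_t\sum_{i\in B_t}a_i.$$
Let $e(a)=1$ if $B_h$ is not unanimous, and $e(a)=0$ otherwise. Members of $B_1$ play 1. Members of $B_{t+1}$ play 1 exactly when $B_t$ is not unanimous. Agents outside the ladder play 0, and their actions affect nothing.

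Hold a context $x$ of $i\in B_t$, and let $v=\pi_i(x)$. The other members of $B_t$ are not held, and they also play $v$. Later layers are not held either. If $i$ plays $v$, the later layers cost nothing and $e=0$.

If $i$ deviates, it saves at most $w_t$. For $t<h$, the next layer then pays $|B_{t+1}|w_{t+1}=w_t$. For $t=h$, we get $e=1=w_h$. So $\pi$ is locally optimal. Its cost is $|B_1|w_1=\prod_t|B_t|$, while the all-zero action costs 0.

For item 1, take $B_t=\{2t-1,2t\}$ and only the ladder edges. For item 2, take $B_t=\{3t-2,3t\}$ and add the ladder edges to the directed line.

For item 3, form $\lfloor n/(k+2)\rfloor$ consecutive blocks of size $k+2$. The last agent of a block has at most $k$ original parents, so each block contains an originally non-adjacent pair. Fix one such pair per block and scan the blocks in order. Accept a pair if it is still non-adjacent and receives all four edges from the last accepted pair, if there is one.

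Each step examines only edges ending in the current block. It therefore succeeds with conditional probability at least $(1-p)p^4$. The accepted pairs form a ladder, and their number stochastically dominates a binomial variable of mean $\nu$. The Chernoff bound gives the claim. ∎

**Construction for Theorem 4.5.** We arrange that each agent, when asked to pay, concludes that all later agents will pay if and only if it refuses. A small set of registers achieves this by identifying whose context is being held.

Fix $m\ge1$, $M=2^m$ and $1\le J\le M$. For $0\le j<M$, let $j_1\cdots j_m$ be the binary digits of $j$, most significant first. Put $p_t(j)=\sum_{v<t}j_v2^{m-v}$.

There are $J+6m$ agents, in the following order:

- a *leader*, with action $c_J\in\{0,1\}$;
- the members of the *registers* $Z_1,\dots,Z_m,Y_1,\dots,Y_m$;
- *payers* of ranks $J-1,J-2,\dots,1$, with actions $c_j\in\{0,1\}$.

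For the leader and the payers, action 1 means paying and action 0 means refusing. Each register has three members with actions in $\{0,\dots,M\}$. Its value, $z_t$ or $y_t$, is the median of their actions.

A member of $Z_t$ observes the leader and all members of $Z_1,\dots,Z_{t-1}$. A member of $Y_t$ observes the leader and all members of $Z_1,\dots,Z_m$. Payer $j$ observes the payers of higher rank, but not the leader. For each $t$, it also observes the members of $Z_t$ if $j_t=1$, and those of $Y_t$ if $j_t=0$.

Define numbers in $\{0,\dots,M\}$ by
$$\sigma_1=M(1-c_J),\qquad\sigma_{t+1}=\sigma_t+2^{m-t}\,\mathbf 1[z_t>\sigma_t].$$
For $0\le j<J$, call rank $j$ *armed* if
$$z_t>p_t(j)\ \text{ whenever }j_t=1,\qquad y_t>j\ \text{ whenever }j_t=0.$$
Let $\tau_j=\min\{y_t:j_t=0\}$, with $\min\emptyset=M$. Set $\rho_j=1$ if $j$ is armed and either $\tau_j\ge J$ or $c_{\tau_j}=0$. Otherwise set $\rho_j=0$. An armed rank has $\tau_j>j$, so for $j\ge1$ the bit $\rho_j$ is a function of the context of payer $j$.

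Under the policy $\pi$, the leader pays, members of $Z_t$ play $\sigma_t$, members of $Y_t$ play $\sigma_{m+1}$, and payer $j$ plays $\rho_j$. The costs are
$$L=\sum_{j=1}^J2^{j-1}c_j,\qquad e=\rho_0.$$

**Lemma D.1.** Suppose that all register members who are not held follow $\pi$.

1. If no register member is held, then $\rho_k=1-c_J$ for all $0\le k<J$.
2. If the leader pays and an armed context of payer $j$ is held, then $\rho_k=1-c_j$ for all $0\le k<j$.

*Proof.* (1) If $c_J=1$, every register has value 0 and no rank is armed. If $c_J=0$, every register has value $M$, so every rank $k$ is armed and has $\tau_k=M\ge J$.

(2) We have $\sigma_t=p_t(j)$ by induction on $t$. Indeed, if $j_t=1$, then $Z_t$ is held at a value above $p_t(j)$. If $j_t=0$, then $Z_t$ is not held and $z_t=\sigma_t$. Hence $\sigma_{m+1}=j$, and
$$j_t=1\ \Rightarrow\ z_t>p_t(j),\ y_t=j;\qquad j_t=0\ \Rightarrow\ z_t=p_t(j),\ y_t>j.$$

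Let $k<j$, and let $v$ be the first position at which their digits differ. Then $j_v=1$ and $k_v=0$. All $y_t$ satisfy $y_t\ge j>k$, and $y_v=j$, so $\tau_k=j$.

Suppose $k_t=1$. If $t<v$, then $j_t=1$ and $z_t>p_t(j)=p_t(k)$. If $t>v$, then $z_t\ge p_t(j)>p_t(k)$. So $k$ is armed, and $\rho_k=1-c_j$. ∎

**Proof of the lower bound in Theorem 4.5.** Hold a context of a register member. Its two partners have the same parents and are not held, so they agree and determine the median. The member's own action therefore has no effect on the cost.

Now hold a context of payer $j$, or take $j=J$ for the leader. The part of the cost that can depend on $c_j$ is
$$2^{j-1}c_j+T_j,\qquad\text{where }T_j=e+\sum_{1\le k<j}2^{k-1}c_k\in[0,2^{j-1}]. \tag{6}$$
Refusing is therefore always a best response. If $\pi$ prescribes paying, Lemma D.1 gives $T_j=2^{j-1}(1-c_j)$, so paying is a best response too.

Thus $\pi$ is locally optimal. It costs $2^{J-1}$, while the all-zero action costs 0.

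Take $m=\lceil\log_2n\rceil$ and $J=n-6m$. Then $M+1\le2n$ and $2^{J-1}\ge2^{n-7}/n^6$. If $J<1$, the claimed bound is below 1 and follows from Appendix C applied to the dense ADG. ∎

## E Proof of Amplification under Policy Iteration

We extend the construction of Appendix D with a delay line, which keeps the leader paying while the payers learn their threats. Take $m=\lceil\log_2n\rceil$ and $J=n-6m-1\ge2$. We continue to write $\pi$ for the policy of Appendix D.

**The game.** Insert a *courier* between the registers and the payers. It observes the leader, is observed by payer $J-1$, and chooses a *token* $d_J\in\{0,1\}$. Payer $j$ now chooses a pair $(c_j,d_j)\in\{0,1\}^2$. With $d_{J+1}:=c_J$ and $W_j=2^J+J-j$, let
$$L=\sum_{j=1}^J2^{j-1}c_j+\sum_{j=1}^JW_j\,\mathbf 1[d_j\ne d_{j+1}].$$

Let $G_c$ consist of the path through the leader, the courier and the payers, together with edges from the leader to all register members. This tree is a CG of $L$. The ADG (2) is this tree directed away from the leader, and it is contained in $G_d$.

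The total cost is $L+\rho_0$ plus the following penalties for departing from $\pi$.

- The $q$-th register member in the agent order incurs $\theta_q=2^{6m-q+1}$ if its action differs from the one prescribed by $\pi$. Note that $\theta_q=2+\sum_{q'>q}\theta_{q'}$.
- For $1\le j\le J$, a penalty $\eta_j=2^{j-1-J}$ is incurred if $c_j$ differs from the bit prescribed by $\pi$. Note that $\eta_j>\sum_{k<j}\eta_k$ and $\sum_j\eta_j<1$.

The cost exceeds $L$ by an amount between $0$ and $\varepsilon:=2^{6m+1}$. So $G_c$ is an $\varepsilon$-CG of the game. A tree has $n-1$ maximal cliques, so Theorem 4.2 gives item 1 of Theorem 5.1.

Initially the leader pays, all tokens are 1, and all other action components are 0, in every context.

**Lemma E.1.** Every update has a unique best action. After sweep $r\ge1$:

1. the leader pays and the register members follow $\pi$;
2. the token $d_j$ copies $d_{j+1}$ if $j\le r$, and is constantly 1 otherwise;
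3. payer $j$ plays $c_j=\rho_j$ if $j\le r$, and never pays otherwise.

*Proof.* We use induction on $r$. Items 2 and 3 hold initially with $r=0$. In sweep $r$, each agent faces the new policies of earlier agents and the old policies of later agents.

*Leader.* Paying costs exactly $2^{J-1}$. If $r\le J$, the courier still plays 1, so refusing costs at least $W_J=2^J$. If $r>J$, all tokens copy and all payers follow $\pi$, so refusing costs $2^{J-1}+\eta_J$ by Lemma D.1. The leader strictly prefers to pay.

*Register members.* In sweep 1 all later agents play fixed actions. Apart from its own penalty, member $q$ can then affect only $\rho_0$, the payers' penalties and the penalties of later members. These total less than $\theta_q$, so it strictly prefers to follow $\pi$. In later sweeps its two partners determine the median, so its action affects only its own penalty.

For the remaining agents, the policies in force make tokens depend only on the preceding token, and make payments independent of the tokens $d_1,\dots,d_J$. The cost splits in the same way, so the two components of a payer's action are optimized separately.

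*Tokens.* If $j\le r$, all later tokens copy, so copying is uniquely best. If $j>r$, then $d_{j-1}$ is constantly 1. The terms involving $d_j$ then cost at least $W_{j-1}$ for $d_j=0$, and at most $W_j<W_{j-1}$ for $d_j=1$.

*Payments.* Consider a context of payer $j$ with $\rho_j=0$. Paying directly costs $2^{j-1}+\eta_j$. By (6), this exceeds the largest possible value of $T_j$ plus the later penalties. So refusing is uniquely best.

Now consider a context with $\rho_j=1$. Lemma D.1 gives $\rho_k=1-c_j$ for all $k<j$. If $j$ pays, no later payer pays or is penalized, and the relevant cost is $2^{j-1}$. If $j$ refuses, there are two cases.

- If $j\le r$, every later payer follows $\pi$, and the cost is $2^{j-1}+\eta_j$. So $j$ pays.
- If $j>r$, then $j\ge2$ and payer $j-1$ never pays. The cost is at most $2^{j-1}-2^{j-2}+\sum_k\eta_k<2^{j-1}$. So $j$ refuses. ∎

**Proof of Theorem 5.1, item 2.** By Lemma E.1, the policy does not change after sweep $J$, and its cost is $2^{J-1}$. The all-zero action has $L=0$, so it costs at most $\varepsilon$. The loss is therefore at least
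$$2^{J-1}-\varepsilon=(2^{\,n-12m-3}-1)\,\varepsilon.\qquad∎$$

## F Proof of the Critical Discount Factor

**Item 1.** Let $\hat Q$ approximate $Q^\pi$ as in Definition 3.1. Applying Definition 4.1 at each state gives
$$V^\pi(s)\ge\max_a\hat Q(s,a)-\kappa\varepsilon\ge TV^\pi(s)-\kappa\varepsilon.$$
Since $T$ is a $\gamma$-contraction with fixed point $V^*$, we get $\|V^*-V^\pi\|_\infty\le\gamma\|V^*-V^\pi\|_\infty+\kappa\varepsilon$.

**Item 2.** Let $\delta=\|V^*-V^\pi\|_\infty$, and let $\hat Q$ approximate $Q^*$. Since $0\le Q^*-Q^\pi\le\gamma\delta$, we have
$$\hat Q-(\varepsilon+\gamma\delta)\le Q^\pi\le\hat Q.$$
Definition 4.1 gives
$$V^\pi(s)\ge\max_a\hat Q(s,a)-\kappa(\varepsilon+\gamma\delta)\ge V^*(s)-\kappa(\varepsilon+\gamma\delta).$$
Hence $(1-\gamma\kappa)\delta\le\kappa\varepsilon$.

**Item 3.** Choose $L,e,\pi$ as in Appendix A with $K:=\mathbb E_\pi[L+e]\ge1/\gamma$. The game has a state $s$ and an absorbing state with zero reward. At $s$, action $a$ earns $-L(a)$. The game then stays at $s$ with probability $e(a)/(\gamma K)\le1$, and is absorbed otherwise.

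Since $L\ge0$ and $\min L=0$, we have $V^*=0$ and $Q^*=r$. So $G_c$ is an exact CG of both $r$ and $Q^*$.

Play $\pi$ in both states. The Bellman equation at $s$ is
$$V^\pi(s)=-\mathbb E_\pi[L]+\frac{\mathbb E_\pi[e]}{K}\,V^\pi(s),$$
and its unique solution is $V^\pi(s)=-K$. Therefore $Q^\pi(s,\cdot)=-(L+e)$, for which $\pi$ is locally optimal. At the absorbing state $Q^\pi$ is constant. Thus $\pi$ is $G_d$-locally optimal, although $V^\pi(s)=-K<0=V^*(s)$. ∎
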